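\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newenvironment{reminder}[1]{\medskip\noindent{\bf Reminder of #1.\ }\em}{\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\core}{V^{\circ}}

\title{Boolean and Min Products with Sparse Vectors:\\
Polynomial Savings in the Cell Probe Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Larsen and Williams [SODA'17] showed that a preprocessed $n\times n$ Boolean matrix can be multiplied by a vector with a truly subquadratic number of cell probes. The best known exponent is $3/2$, due to Chakraborty, Kamma and Larsen [STOC'18]. For a vector with at most $\sqrt n$ ones, these bounds give no polynomial gain over reading the selected columns.

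We obtain such a gain at every polynomial sparsity. Fix an integer $\gamma\ge1$, and let $N^{1/\gamma}\le t\le N$. Any $N$ subsets of $[n]$ can be stored in polynomial space so that the union of any $s$ of them is computed with $O((s+t)(u+t)/t^{c})$ expected probes and no error. Here $u$ is the size of the union and $c=1/(24\gamma+40)$. The same bound holds for the coordinatewise minimum of $s$ stored vectors. In particular, vectors with $\sqrt n$ ones need only $O(n^{3/2-1/176})$ probes. Also, every product of the form $\min_j f_{ij}(v_j)$, with \emph{arbitrary} tables $f_{ij}$ over a polynomial-size alphabet, has truly subquadratic cell probe complexity.

Earlier data structures cover the query by stored all-zero or nearly all-zero submatrices. We show that all-zero covers give no polynomial gain on vectors with $\sqrt n$ ones, and use a spectral decomposition of the queries instead. All our bounds count probes only. We do not improve the exponent $3/2$ for dense vectors.
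\end{abstract}

\section{Introduction}

We study the following data structure problem.

\begin{problem}[Set Union]
Preprocess sets $S_1,\ldots,S_N\subseteq[n]$ so that, given $V\subseteq[N]$, one can output $\bigcup_{j\in V}S_j$.
\end{problem}

Throughout, $s=|V|$ and $u$ is the size of the output. If the sets are the columns of a Boolean matrix, a query asks for the product of that matrix with a vector having $s$ ones. Reading the $s$ sets costs up to $su$, because an element may be read $s$ times and is reported once. We ask whether preprocessing can avoid most of this repetition.

For $N=n$ and unrestricted $s$, this is the data structure version of Online Matrix-Vector Multiplication (OMV). Henzinger \emph{et al.}~\cite{HKNS} conjectured that OMV needs $n^{2-o(1)}$ time per vector, and derived lower bounds for many dynamic problems. Larsen and Williams~\cite{LW} showed that the conjecture fails in the \emph{cell probe model}, which charges only for memory accesses: $O(n^{7/4})$ probes suffice. Chakraborty, Kamma and Larsen~\cite{CKL} improved this to $\tilde O(n^{3/2})$. They proved a nearly matching lower bound for data structures that keep $\tilde O(n^{3/2})$ bits next to the matrix, and asked for the complexity with linear or polynomial space.

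These results leave open a natural form of hardness. If $s\le\sqrt n$, the selected columns have at most $n^{3/2}$ entries in total, so perhaps they must all be read. This case occurs in the study of dynamic problems. The last phase of the $Mv$-hinted $Mv$ problem of van den Brand, Nanongkai and Saranurak~\cite{BNS} is a union of $n^\alpha$ out of $n$ columns. The conjectured running time for that problem was recently refuted~\cite{AV,Sub}, but by algorithms that process the selected columns after they are named. For Set Union itself with $s\le\sqrt N$ and logarithmic word size, the only worst-case savings we know of are polylogarithmic. They come from table lookups and word-level parallelism; see e.g.~\cite{BPP}.

\subsection{Our Results}

All our results are in the cell probe model. A cell has at least $\log(nN)$ bits and can hold an address or a matrix entry. Computation is free, in preprocessing as well as in queries. Our query algorithms are randomized and always correct, and we bound the expected number of probes on the worst query. Hidden constants may depend on the fixed parameters $\gamma$ and $\alpha$.

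\paragraph{Unions and minima.}
We solve a weighted generalization of Set Union. Let $M$ be an $n\times N$ matrix over a totally ordered set with largest element $\infty$. The \emph{envelope} of $V\subseteq[N]$ is the list of pairs $(i,\min_{j\in V}M_{ij})$ for which the minimum is finite. A union is the envelope of a matrix with entries in $\{0,\infty\}$.

\begin{theorem}\label{thm:main}
Fix an integer $\gamma\ge1$, and put $c=1/(24\gamma+40)$. Let $t$ be an integer with $N^{1/\gamma}\le t\le N$. Every $n\times N$ matrix can be stored in $n^{O(1)}N^{O(\gamma)}$ cells so that the envelope of any $s$ columns is computed with
\[
O\bigl((s+t)(u+t)/t^{c}\bigr)
\]
expected probes, where $u$ is the length of the envelope.
\end{theorem}

Thus the bound $su$ can be beaten by a polynomial factor in $N$ whenever $s$ and $u$ are both $N^{\Omega(1)}$. The number of probes does not depend on the size $n$ of the universe. For square matrices we get the following.

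\begin{corollary}\label{cor:sparse}
Fix $\alpha\in(0,1]$, and put $\eps=\alpha/(24\lceil1/\alpha\rceil+40)$. Every $n\times n$ Boolean matrix can be stored in polynomial space so that its product with any vector having at most $n^\alpha$ ones is computed with $O(n^{1+\alpha-\eps})$ expected probes.
\end{corollary}

For $\alpha=1/2$ the bound is $O(n^{3/2-1/176})$. The $\Omega(n^{3/2})$ lower bound of~\cite{CKL} is proved on vectors with $\Theta(\sqrt n)$ ones, so on such vectors it does not extend to polynomial space.

\paragraph{Min products with arbitrary tables.}
Hu and Polak~\cite{HP} reduce several non-Boolean products, including the equality, dominance and min-max products, to Boolean OMV. Their reductions exploit the particular operation that combines a matrix entry with a vector entry. In the cell probe model, nothing need be assumed about this operation.

\begin{corollary}\label{cor:tables}
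Let $q\le n^{\gamma-1}$ for a fixed integer $\gamma$. For $i,j\in[n]$, let $f_{ij}$ be any function from $[q]$ to one-word integers. With polynomial space, given $v\in[q]^n$, all $n$ values $\min_j f_{ij}(v_j)$ can be computed with $O(n^{2-1/(24\gamma+40)})$ expected probes.
\end{corollary}

\paragraph{Batched set disjointness.}
In P\u{a}tra\c{s}cu's multiphase problem~\cite{Pat}, a new set $T$ is compared with one of polynomially many stored sets. We show that a batch of such comparisons can share probes, even when it is an arbitrary small part of the stored family.

\begin{theorem}\label{thm:disj}
Let $\gamma,c,t$ be as in Theorem~\ref{thm:main}. Any $S_1,\ldots,S_N\subseteq[n]$ can be stored in $n^{O(1)}N^{O(\gamma)}$ cells so that, given $T\subseteq[n]$ and $s$ indices, one can determine which of the $s$ sets meet $T$ with $O((s+t)(n+t)/t^c)$ expected probes.
\end{theorem}

For $N=n^\gamma$ and $s=t=n$, this is $O(n^{1-c})$ probes per set. The theorem says nothing about a single comparison. Two further applications appear in Section~\ref{sec:apps}.

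\paragraph{Zero submatrices are not enough.}
The method of Larsen and Williams covers most of a query by stored all-zero submatrices and probes the remaining entries. For sparse vectors this can fail, even if polynomially many submatrices are stored and the best ones are selected for free.

\begin{proposition}\label{prop:rect}
For infinitely many $n$ there is an $n\times n$ Boolean matrix with the following property. For every family of fewer than $n^{\log n}$ all-zero submatrices, some all-zero submatrix with $\Omega(n)$ rows and $\sqrt n$ columns meets each member of the family in at most $n^{o(1)}$ rows or at most $n^{o(1)}$ columns.
\end{proposition}

\subsection{Intuition}

Consider a union with $u=\Theta(n)$. Reading a few random columns of $V$ finds the rows that contain many ones. If $U$ is the set of remaining rows, the task is to list the few ones in $U\times V$. By the minimax theorem, we may assume that $(U,V)$ comes from a known distribution. Put $p_{ij}=\Pr[i\in U\mid j\in V]$.
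\begin{enumerate}
\item Entries with small $p_{ij}$ are rarely in the query, so we can probe them directly. Few \emph{ones} have large $p_{ij}$, since queries contain few ones, so each column can keep them in a short list. The difficulty is that the query algorithm must tell the two kinds of entries apart without reading $p$.
\item Each row of $p$ is the image of a bounded function under a single operator, which averages over the queries that contain a given column. Suppose this operator has few large singular values. Then $p_{ij}$ is usually close to the inner product of a short label for $i$ and a short label for $j$, and we can afford to read these labels.
\item Many large singular values can only come from pairs of columns that are queried together unusually often. Each column has few such partners. Whenever a column of $V$ has many partners in $V$, we remove them and recurse on them. The recursive call has polynomially fewer possible columns, so the depth is constant.
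\end{enumerate}

The alternative between few large eigenvalues and small clusters follows an idea of Arora, Barak and Steurer~\cite{ABS}; we prove the version that we need. Sampling, followed by explicit lists of the remaining ones, appears in~\cite{LW,CKL}. To pass from unions to minima we use sampling in the style of Clarkson and Shor~\cite{CS}, and the dyadic argument behind the Rademacher--Menshov inequality.

\section{Envelopes with Few Probes}

In this section we prove:

\begin{reminder}{Theorem~\ref{thm:main}}
For a fixed integer $\gamma\ge1$ and an integer $t$ with $N^{1/\gamma}\le t\le N$, there is a data structure of $n^{O(1)}N^{O(\gamma)}$ cells that computes envelopes with $O((s+t)(u+t)/t^c)$ expected probes, where $c=1/(24\gamma+40)$.
\end{reminder}

Assume $N\ge2$, and let $W=2^L$ be the least power of two with $W\ge N$. Replace every finite entry of $M$ by its rank, starting from $0$, among the distinct finite entries of its row. Replace $\infty$ by $W$. A table restores an original value in one probe. We store $M$ as an array, and for each column we store the \emph{full list} of its entries below $W$.

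A \emph{threshold query} is a pair $Q=(\tau,V)$ with $\tau\in\{0,\ldots,W\}^n$ and $V\subseteq[N]$. Row $i$ is \emph{marked} if $\tau_i<W$. A \emph{violation} is a pair $(i,j)\in[n]\times V$ with $M_{ij}<\tau_i$. We reduce envelopes to reporting violations.

\begin{theorem}\label{thm:report}
Let $\gamma,c,t$ be as in Theorem~\ref{thm:main}. There is a data structure of $n^{O(1)}N^{O(\gamma)}$ cells that reports all violations of any threshold query, with their entries. If the query has $s$ columns, $u$ marked rows and $k$ violations, the expected number of probes is
\[
O\bigl((s+t)(u+t)/t^c+k\,t^{2c}\bigr).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:report}]
Sample each column of $V$ independently with probability $t^{-1/2}$, and read the full lists of the sampled columns. This takes $O(s(u+1)/\sqrt t)$ expected probes. Let $\tau_i$ be the least sampled entry in row $i$, or $W$ if there is none. At most $u$ rows are marked. The envelope is determined by $\tau$ and the violations of $(\tau,V)$, which we find using Theorem~\ref{thm:report}.

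Only the $u$ rows of the envelope can contain violations. In such a row, sort the columns of $V$ by their entries. Every violation precedes the first sampled column, so $\E[k]\le u\sqrt t$. The term $\E[k]\,t^{2c}$ is therefore at most $ut^{1-c}$, which is within the claimed bound.
\end{proof}

It remains to prove Theorem~\ref{thm:report}. The data structure is a tree, and we begin with one of its nodes.

\subsection{One Node}

Let $z$ and $R$ be positive integers, and put $\theta=z^{-1/3}$. A node is specified by a nonempty set $B\subseteq[N]$, a positive multiple $m$ of $z$, and a distribution $\mu$ on $\Omega$. Here $\Omega$ is the finite set of threshold queries with $V\subseteq B$, $|V|\le m$ and at most $u$ marked rows. In this subsection, probabilities and expectations refer to $\mu$. For $j,j'\in B$, define
\[
d(j)=\Pr[j\in V]+1/N,\qquad P(j,j')=\Pr[j\in V\text{ and }j'\in V].
\]
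The term $1/N$ serves only to bound the numbers we store. Since $|V|\le m$,
\begin{equation}\label{eq:sums}
\sum_{j\in B} d(j)\le2m,\qquad \sum_{j'\in B}P(j,j')\le m\,d(j).
\end{equation}

\paragraph{Splitting a query.}
Say that $j'$ is \emph{frequent for} $j$ if $P(j,j')\ge Rm\,d(j)/|B|$. Call $j$ and $j'$ \emph{partners} if each is frequent for the other; we allow $j=j'$. By~\eqref{eq:sums}, the set $\Gamma(j)$ of partners of $j$ satisfies
\begin{equation}\label{eq:partners}
|\Gamma(j)|\le|B|/R.
\end{equation}
We split $V$ as follows. While some remaining column has at least $m/z$ remaining partners, let $j$ be the first such column, and remove the first $m/z$ of its remaining partners. They form a \emph{piece} with \emph{pivot} $j$. This produces at most $z$ pieces. The columns left over form the \emph{core} $\core$. Every column of the core has fewer than $m/z$ partners in the core.

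The node handles the core and passes the pieces to its children. Define $A\in\R^{\Omega\times B}$ by
\[
A(Q,j)=\sqrt{\frac{\mu(Q)}{m\,d(j)}}\cdot\mathbf 1[j\in\core].
\]

\begin{lemma}\label{lem:rank}
The operator norm of $A$ is at most $1$. At most $2Rz^2$ singular values of $A$ exceed $\sqrt{2/z}$.
\end{lemma}

\begin{proof}
Let $G=A^{T}A$, so that $G(j,j')=\Pr[j,j'\in\core]\big/\bigl(m\sqrt{d(j)d(j')}\bigr)$. Given $x\in\R^B$, put $\xi_j=x_j/\sqrt{d(j)}$. By Cauchy--Schwarz,
\[
x^TGx=\frac1m\,\E\Bigl[\Bigl(\sum_{j\in\core}\xi_j\Bigr)^2\Bigr]
\le\E\sum_{j\in\core}\xi_j^2\le\|x\|^2 .
\]
This proves the first claim.

Write $G=G_1+G_0$, where $G_1$ keeps the entries indexed by partners and $G_0$ keeps the others. Both matrices are symmetric. Using $|\xi_j\xi_{j'}|\le(\xi_j^2+\xi_{j'}^2)/2$ and the bound on partners in the core,
\[
|x^TG_1x|\le\frac1m\cdot\frac mz\cdot\E\sum_{j\in\core}\xi_j^2\le\frac{\|x\|^2}{z}.
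\]
If $j'$ is not frequent for $j$, then
\[
G(j,j')^2\le\frac{P(j,j')^2}{m^2d(j)d(j')}\le\frac{R}{|B|}\cdot\frac{P(j,j')}{m\,d(j')}.
\]
By~\eqref{eq:sums} and the symmetry of $P$, the right side sums to at most $R$ over all $j,j'\in B$. The pairs in which $j$ is not frequent for $j'$ contribute at most another $R$. Hence $\|G_0\|_F^2\le2R$, and $G_0$ has at most $2Rz^2$ eigenvalues above $1/z$. Since $\|G_1\|\le1/z$, Weyl's inequality shows that $G$ has at most $2Rz^2$ eigenvalues above $2/z$.
\end{proof}

\paragraph{The predictor.}
For $i\in[n]$, $j\in B$ and $a\in\{0,\ldots,W\}$, define
\[
p_{ij}(a)=\frac{\Pr[j\in\core\text{ and }\tau_i\ge a]}{d(j)},\qquad
\rho_j=\frac{\Pr[j\in\core]}{d(j)}.
\]
The function $p_{ij}$ is nonincreasing. If $f_{i,a}\in\R^\Omega$ is given by $f_{i,a}(Q)=\sqrt{\mu(Q)}\cdot\mathbf 1[\tau_i<a]$, then
\begin{equation}\label{eq:p}
p_{ij}(a)=\rho_j-\sqrt{m/d(j)}\cdot(A^Tf_{i,a})(j).
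\end{equation}

Let $\psi_1,\ldots,\psi_r\in\R^\Omega$ be orthonormal left singular vectors for the singular values of $A$ above $\sqrt{2/z}$, and let $\Pi$ be the orthogonal projection onto their span. By Lemma~\ref{lem:rank}, $r\le2Rz^2$. Let $\Omega_i\subseteq\Omega$ be the set of queries in which row $i$ is marked. Since $n$ may be much larger than $u$, we can afford labels only for the rows in
\[
X=\Bigl\{i\in[n] : \sum_{Q\in\Omega_i}\Pi(Q,Q)>1/z\Bigr\}.
\]
Every query lies in at most $u$ of the sets $\Omega_i$. The diagonal of $\Pi$ is nonnegative and sums to $r$. Hence $|X|\le urz$. Define labels in $\R^r$ by
\[
x_{i,a}=\begin{cases}\bigl(\langle\psi_h,f_{i,a}\rangle\bigr)_{h\le r}&\text{if }i\in X,\\0&\text{otherwise,}\end{cases}
\qquad
y_j=\sqrt{m/d(j)}\cdot\bigl((A^T\psi_h)(j)\bigr)_{h\le r}.
\]
We predict $p_{ij}(a)$ by $\rho_j-\langle x_{i,a},y_j\rangle$. The query chooses $a$, so we must control the error for all $a$ at once. Put
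\[
e_{ij}=\max_{0\le a\le W}\bigl|p_{ij}(a)-\rho_j+\langle x_{i,a},y_j\rangle\bigr|,
\]
and call the pair $(i,j)$ \emph{bad} if $e_{ij}>\theta/2$. The other pairs are \emph{good}.

\begin{lemma}\label{lem:bad}
$\displaystyle\sum_{(i,j)\text{ bad}}d(j)\le12(L+1)^2\,\theta um$.
\end{lemma}

\begin{proof}
Let $E_i=A^T(I-\Pi)$ if $i\in X$, and let $E_i=A^T$ otherwise. By~\eqref{eq:p},
\[
e_{ij}=\sqrt{m/d(j)}\cdot\max_a|(E_if_{i,a})(j)|.
\]
We claim that
\begin{equation}\label{eq:contract}
\|E_ig\|^2\le(3/z)\|g\|^2\quad\text{for every $g$ supported on $\Omega_i$.}
\end{equation}
For $i\in X$ this holds because $\|A^T(I-\Pi)\|^2\le2/z$. For $i\notin X$, the principal submatrix of $\Pi$ on $\Omega_i$ is positive semidefinite with trace at most $1/z$. Thus $\|\Pi g\|^2=g^T\Pi g\le\|g\|^2/z$. The vectors $A^T\Pi g$ and $A^T(I-\Pi)g$ are orthogonal, and $\|A\|\le1$. So $\|A^Tg\|^2\le(1/z+2/z)\|g\|^2$, as claimed.

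For a dyadic interval $J\subseteq\{0,\ldots,W-1\}$, put $g_J(Q)=\sqrt{\mu(Q)}\cdot\mathbf 1[\tau_i\in J]$. This vector is supported on $\Omega_i$. Each $f_{i,a}$ is a sum of at most $L+1$ distinct vectors $g_J$. By Cauchy--Schwarz,
\[
\max_a\,(E_if_{i,a})(j)^2\le(L+1)\sum_J(E_ig_J)(j)^2 .
\]
There are $L+1$ interval lengths, and for each length the values $\|g_J\|^2$ sum to $\mu(\Omega_i)$. Summing over $j$ and applying~\eqref{eq:contract} gives
\[
\sum_jd(j)\,e_{ij}^2\le3(L+1)^2\,m\,\mu(\Omega_i)/z .
\]
Finally, sum over $i$, use $\sum_i\mu(\Omega_i)\le u$, and divide by $(\theta/2)^2$. The lemma follows because $1/z=\theta^3$.
\end{proof}

\paragraph{Preprocessing.}
We store the partner relation, the set $X$, the labels $x_{i,a}$ for $i\in X$, and all $y_j$ and $\rho_j$. We have $\|x_{i,a}\|\le1$ and $\|y_j\|\le\sqrt{mN}$, and in our application $m,z,r\le N$. So we can round every stored number to $O(\log N)$ bits while changing each prediction by at most $\theta/2$. Write $\tilde p_{ij}(a)$ for the prediction computed from the rounded numbers. Then
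\begin{equation}\label{eq:good}
|\tilde p_{ij}(a)-p_{ij}(a)|\le\theta\quad\text{for every good pair $(i,j)$ and every $a$.}
\end{equation}
We flag column $j$ as \emph{rare} if $\rho_j<6\theta$. For every other column we store the \emph{short list}
\[
\Lambda_j=\{i : \tilde p_{ij}(a)\ge2\theta\text{ for some $a$ with }M_{ij}<a\le W\},
\]
together with the corresponding entries of $M$. The node occupies $O(nN^2)$ cells.

\paragraph{Query answering.}
Given $(\tau,V)\in\Omega$, the node does the following.
\begin{enumerate}
\item {\bf Split.} Read the partner relation on $V\times V$. Compute the pieces and the core.
\item {\bf Read the labels.} Read $X$, and read $x_{i,\tau_i}$ for each $i\in X$. For each $j\in\core$, read $y_j$, $\rho_j$ and the flag. Now $\tilde p_{ij}(\tau_i)$ is known for all $i\in[n]$ and $j\in\core$.
\item {\bf Rare columns.} Read the full list of every rare $j\in\core$.
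\item {\bf Likely entries.} Read $\Lambda_j$ for every other $j\in\core$.
\item {\bf Unlikely entries.} For every non-rare $j\in\core$ and every $i$ with $\tilde p_{ij}(\tau_i)<2\theta$, probe $M_{ij}$.
\end{enumerate}
It reports the violations among the entries read. Let $k^\circ$ be the number of violations in the columns of the core.

\begin{lemma}\label{lem:node}
On every query in $\Omega$, the node reports all violations in the columns of the core. Under $\mu$, its expected number of probes is
\[
O\bigl(m^2+mRz^2+uR^2z^5+\theta umL^2+\E[k^\circ]/\theta\bigr).
\]
\end{lemma}

\begin{proof}
Let $(i,j)$ be a violation with $j\in\core$. If $j$ is rare, step 3 finds it. If $j$ is not rare and $\tilde p_{ij}(\tau_i)<2\theta$, step 5 finds it. In the remaining case, the choice $a=\tau_i$ shows that $i\in\Lambda_j$, so step 4 finds it.

Step 1 costs $O(m^2)$. Step 2 costs $O((m+|X|)(r+1))=O(mRz^2+uR^2z^5)$. Locating the lists costs $O(m)$.

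In step 3, every entry of a full list lies in a marked row or is a violation. The expected number of rare columns in the core is $\sum_{j\text{ rare}}\rho_jd(j)\le12\theta m$. So this step costs $O(\theta um+\E[k^\circ])$.

In steps 4 and 5, a pair $(i,j)$ costs $O(1)$, and only when $j\in\core$. This has probability at most $d(j)$. By Lemma~\ref{lem:bad}, the bad pairs contribute $O(\theta umL^2)$. It remains to count the good pairs.

Suppose that $(i,j)$ is good and $i\in\Lambda_j$. By~\eqref{eq:good}, $p_{ij}(a)\ge\theta$ for some $a>M_{ij}$. Hence
\[
\Pr[j\in\core]\le d(j)\le\Pr[j\in\core\text{ and }\tau_i>M_{ij}]\,/\,\theta .
\]
Summing over these pairs bounds their contribution to step 4 by $O(\E[k^\circ]/\theta)$.

A good pair is probed in step 5 only if $j$ is not rare, $j\in\core$ and $p_{ij}(\tau_i)<3\theta$. Let $a^*$ be the least $a$ with $p_{ij}(a)<3\theta$; if there is none, the pair is never probed. The probability of a probe is at most
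\[
\Pr[j\in\core\text{ and }\tau_i\ge a^*]=d(j)\,p_{ij}(a^*)<3\theta\,d(j).
\]
Moreover, if $a^*$ exists, then $p_{ij}(W)<3\theta\le\rho_j/2$. In other words, conditioned on $j\in\core$, row $i$ is marked with probability more than $1/2$. For a fixed $j$, at most $2u$ rows have this property. So the good pairs contribute at most $\sum_j2u\cdot3\theta d(j)\le12\theta um$ expected probes to step 5.
\end{proof}

\subsection{The Full Data Structure}

We now prove Theorem~\ref{thm:report}. If $t$ is bounded by a constant depending on $\gamma$, we read the full lists, at cost $O(s(u+1)+k)$. Otherwise, set
\[
z=\lfloor t^{1/(8\gamma+13)}\rfloor,\qquad R=z^{2\gamma},\qquad H=4\gamma+6,\qquad b=z^{8\gamma+12}.
\]
Then $b\le t/z$. Since $z$ is large,
\begin{equation}\label{eq:depth}
N\le t^\gamma<(z+1)^{8\gamma^2+13\gamma}\le z^{8\gamma^2+14\gamma}=R^{H+1}.
\end{equation}
The query algorithm knows the number $u$ of marked rows. We build a separate structure for each $u\in\{0,\ldots,n\}$, so we may fix $u$. Call a threshold query a \emph{batch} if it has at most $b$ columns and at most $u$ marked rows.

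\paragraph{A tree for a given distribution.}
Let $\mu$ be a distribution on batches. The root is the node specified by $[N]$, $b$ and $\mu$. Nodes at depth $\ell$ use the size parameter $m_\ell=b/z^\ell$.

Each node has a child for every column $j$ with $\Gamma(j)\ne\emptyset$, and the column set of this child is $\Gamma(j)$. Let $\omega_j$ be the expected number of pieces with pivot $j$, under the distribution of the node. Then $\sum_j\omega_j\le z$. The distribution of the child gives $(\tau',V')$ the probability
\[
\Pr[\tau=\tau'\text{ and $V'$ is a piece of $V$ with pivot $j$}]\,/\,\omega_j .
\]
If $\omega_j=0$, the child gets an arbitrary distribution.

By~\eqref{eq:partners}, a node at depth $\ell$ has at most $N/R^\ell$ columns. By~\eqref{eq:partners} and~\eqref{eq:depth}, there are no partners at depth $H$, so the tree stops there at the latest. Each $m_\ell$ with $\ell\le H$ is a multiple of $z$, as required. We address nodes by their sequences of pivots. The tree then occupies $S=O(nN^{H+2})$ cells.

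To answer a batch, a node handles its core and sends each piece, with the same $\tau$, to the child for its pivot. Every column ends in exactly one core. By Lemma~\ref{lem:node}, the tree is correct on \emph{every} batch, including those of probability zero.

For the cost, put $\varphi(m)=m^2+mRz^2+uR^2z^5+\theta umL^2$, and let $C$ be the constant in Lemma~\ref{lem:node}. We claim that the subtree of a node at depth $\ell$, on the distribution of that node, has expected cost at most
\[
C\sum_{h=\ell}^Hz^{h-\ell}\varphi(m_h)+C\,\E[k]/\theta .
\]
This follows by induction from the leaves. The expected cost is that of the node plus the $\omega_j$-weighted sum of the expected costs of its children's subtrees. The weights sum to at most $z$. The weighted sum of the children's expected numbers of violations is $\E[k-k^\circ]$.

Now $z^hm_h=b$, $\;Rz^2\le b$, and $z^H R^2z^5=z^{8\gamma+11}=b/z\le\theta b$. So the expected cost at the root is at most $\E_\mu[F(Q)]$, where
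\[
F(Q)=C'\bigl(b^2+\theta ubL^2+k(Q)/\theta\bigr)
\]
and $C'$ depends only on $\gamma$.

\paragraph{Removing the distribution.}
Consider the zero-sum game in which one player chooses a batch $Q$ and the other chooses the memory contents of a tree built for some distribution. The payoff is the number of probes minus $F(Q)$. Both strategy sets are finite, and the query algorithm is the same for all trees. We have shown that every distribution on batches has a reply with expected payoff at most $0$. By the minimax theorem, as in Yao's principle~\cite{Yao}, there is a distribution on trees under which every batch $Q$ has expected cost at most $F(Q)$.

We shrink its support by sampling, as in~\cite{LY}. No cell need be probed twice, so all costs lie in $[0,S]$. There are at most $(W+1)^n2^N$ batches. By Hoeffding's inequality and a union bound, some list of $O(S^2(nL+N))$ trees has average cost at most $F(Q)+1$ on every batch $Q$. We store this list, and answer a batch using a uniformly random tree from it. The total space is $n^{O(1)}N^{O(\gamma)}$.

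\paragraph{Arbitrary queries.}
Divide $V$ into at most $s/b+1$ batches, and answer each of them. The expected number of probes is
\[
O\bigl((s+b)(b+\theta uL^2)+k/\theta\bigr).
\]
We have $\theta=\Theta(t^{-1/(24\gamma+39)})$ and $L=O(\log t)$. Therefore $\theta L^2=O(t^{-c})$ and $1/\theta=O(t^{2c})$. Also $b\le t/z=O(t^{1-c})$. This proves Theorem~\ref{thm:report}, and with it Theorem~\ref{thm:main}. \hfill$\Box$

\subsection{Applications}\label{sec:apps}

\paragraph{Matrix-vector products.}
For Corollary~\ref{cor:sparse}, apply Theorem~\ref{thm:main} with $N=n$, $\gamma=\lceil1/\alpha\rceil$ and $t=\lceil n^\alpha\rceil$. Since $s\le t$ and $u\le n$, the cost is $O(nt^{1-c})=O(n^{1+\alpha-\eps})$.

For Corollary~\ref{cor:tables}, create a column for each pair $(j,a)\in[n]\times[q]$, with entry $f_{ij}(a)$ in row $i$. There are $N=nq\le n^\gamma$ columns. The desired values form the envelope of the $n$ columns $(j,v_j)$. Theorem~\ref{thm:main} with $t=n$ gives $O(n^{2-c})$ expected probes.

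\paragraph{Batched set disjointness.}
Here we sample rows instead of columns.

\begin{proof}[Proof of Theorem~\ref{thm:disj}]
Put $M_{ij}=0$ if $i\in S_j$, and $M_{ij}=W$ otherwise. Sample each element of $T$ independently with probability $t^{-1/2}$, and test the sampled elements against all $s$ sets. This costs $O(sn/\sqrt t)$ expected probes. Let $V$ index the sets for which no common element was found.

Put $\tau_i=W$ for $i\in T$, and $\tau_i=0$ otherwise. The violations of $(\tau,V)$ are the pairs $(i,j)$ with $j\in V$ and $i\in S_j\cap T$, so Theorem~\ref{thm:report} completes the answer. A set with $|S_j\cap T|=x$ contributes $x(1-t^{-1/2})^x\le\sqrt t$ violations in expectation. Hence $\E[k]\,t^{2c}\le st^{1/2+2c}\le st^{1-c}$, and the bound follows from $u\le n$.
\end{proof}

\paragraph{Nearest centers.}
Let $M$ be the distance matrix of an arbitrary metric or weighted digraph on $n$ points. The envelope of a set of centers gives the distance from every point to its nearest center. It therefore determines the exact median, means and center costs of that clustering. For fixed $\alpha\in(0,1]$ and at most $n^\alpha$ centers, polynomial space and $O(n^{1+\alpha-\eps})$ expected probes suffice, with $\eps$ as in Corollary~\ref{cor:sparse}.

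\paragraph{Partial matches with symbol classes.}
In the partial match problem of~\cite{LW}, each position of a stored pattern holds one symbol or a wildcard. Suppose instead that we store $n$ patterns of length $m$, where each position allows an arbitrary subset of an alphabet $\Sigma$, and $|\Sigma|\le m^{\gamma-1}$. Let $S_{j,a}$ be the set of patterns that forbid symbol $a$ at position $j$. The patterns that fail to match $v\in\Sigma^m$ form the union $\bigcup_jS_{j,v_j}$. Taking $t=m$, we find all matching patterns with polynomial space and $O((n+m)\,m^{1-c})$ expected probes.

\subsection{Covering by Zero Submatrices}

\begin{proof}[Proof of Proposition~\ref{prop:rect}]
For a large integer $\ell$, let $D=4^\ell$ and $n=D^\ell$. Index the columns by $[D]^\ell$. For each row $i$, form $Z_i\subseteq[D]$ by including every element independently with probability $D^{-1/2}$. Entry $(i,j)$ is one if some coordinate of $j$ lies in $Z_i$. For $K\subseteq[D]$, write $U_K=\{i:Z_i\cap K=\emptyset\}$. Put $a=\lceil2\ln n\rceil$. With high probability, both of the following hold.
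\begin{enumerate}
\item If $|K|=\sqrt D$, then $|U_K|\ge n/8$. Indeed, each row lies in $U_K$ with probability at least $1/4$, so a given $K$ fails with probability at most $e^{-n/32}$.
\item If $|K|\ge a\sqrt D$, then $|U_K|<D$. Indeed, each row lies in $U_K$ with probability at most $n^{-2}$, so a given $K$ fails with probability at most $n^D\cdot n^{-2D}$.
\end{enumerate}
In both cases a union bound over the $2^D$ sets $K$ applies. Fix a matrix with these two properties.

Take a family of fewer than $n^{\log n}$ all-zero submatrices. For a member $I\times J$, let $K_J$ be the set of elements that occur as coordinates of columns in $J$. Then $I\subseteq U_{K_J}$. If $|K_J|\ge a\sqrt D$, the member has fewer than $D=n^{o(1)}$ rows.

Choose $K\subseteq[D]$ uniformly among sets of size $\sqrt D$, and put $x=\lceil\log^2n\rceil$. For a member with $|K_J|<a\sqrt D$,
\[
\Pr\bigl[|K\cap K_J|\ge x\bigr]\le\binom{|K_J|}{x}D^{-x/2}\le(ea/x)^x\le2^{-x}.
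\]
So some $K$ has $|K\cap K_J|<x$ for all such members. The submatrix $U_K\times K^\ell$ is all zero, with at least $n/8$ rows and exactly $\sqrt n$ columns. It meets each such member in at most $x^\ell=2^{O(\sqrt{\log n}\log\log n)}$ columns.
\end{proof}

\paragraph{Discussion.}
Charge a stored submatrix for the rows and columns that it shares with the query, and charge one unit for each uncovered entry. By Proposition~\ref{prop:rect}, one unit of cost accounts for at most $n^{o(1)}$ entries of the hard query. Every cover therefore costs $n^{3/2-o(1)}$, while Corollary~\ref{cor:sparse} answers the query with $O(n^{3/2-1/176})$ expected probes. The entries that our data structure skips are described by thresholds of inner products of real labels, and need not form large rectangles.

\section{Conclusion}

With polynomial space, the union or minimum of $N^{\Omega(1)}$ out of $N$ stored columns can be found with polynomially fewer than $su$ probes, provided the output has size $u=N^{\Omega(1)}$. So restricting OMV to polynomially sparse vectors, or replacing its product by a minimum of arbitrary tables over a polynomial-size alphabet, does not make the trivial algorithm information-theoretically optimal.

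We have not settled the main question of~\cite{CKL}. For dense Boolean vectors the best exponent remains $3/2$. Nor do we obtain a faster word-RAM algorithm. Our preprocessing works with all possible queries, and step 5 relies on free computation to find the pairs of labels with a small prediction.

Three other questions remain. First, our saving $c=\Theta(1/\gamma)$ shrinks because each level of the tree multiplies the number of pieces by $z$. Can $c$ be an absolute constant? Second, can the space be made nearly linear? Third, is there an analogue for sums? Our reduction to threshold queries uses the fact that a random sample makes most entries irrelevant to a minimum. We know of no substitute when the task is to add $s$ stored vectors over $\mathbb F_2$.

\begin{thebibliography}{99}
\small

\bibitem{AV} J.~Alman and V.~Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

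\bibitem{ABS} S.~Arora, B.~Barak and D.~Steurer. Subexponential algorithms for unique games and related problems. \emph{J.~ACM} 62(5), 2015.

\bibitem{BPP} P.~Bille, A.~Pagh and R.~Pagh. Fast evaluation of union-intersection expressions. In \emph{ISAAC}, 2007.

\bibitem{BNS} J.~van den Brand, D.~Nanongkai and T.~Saranurak. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. In \emph{FOCS}, 2019.

\bibitem{CKL} D.~Chakraborty, L.~Kamma and K.~G.~Larsen. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. In \emph{STOC}, 2018. arXiv:1711.04467.

\bibitem{CS} K.~L.~Clarkson and P.~W.~Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput.\ Geom.} 4, 1989.

\bibitem{HKNS} M.~Henzinger, S.~Krinninger, D.~Nanongkai and T.~Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In \emph{STOC}, 2015.

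\bibitem{HP} B.~Hu and A.~Polak. Non-Boolean OMv: one more reason to believe lower bounds for dynamic problems. arXiv:2409.15970, 2024.

\bibitem{LW} K.~G.~Larsen and R.~Williams. Faster online matrix-vector multiplication. In \emph{SODA}, 2017. arXiv:1605.01695.

\bibitem{LY} R.~J.~Lipton and N.~E.~Young. Simple strategies for large zero-sum games with applications to complexity theory. In \emph{STOC}, 1994.

\bibitem{Pat} M.~P\u{a}tra\c{s}cu. Towards polynomial lower bounds for dynamic problems. In \emph{STOC}, 2010.

\bibitem{Sub} Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. arXiv:2612.46974.

\bibitem{Yao} A.~C.~Yao. Probabilistic computations: toward a unified measure of complexity. In \emph{FOCS}, 1977.

\end{thebibliography}

\end{document}
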